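\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prior}{Theorem}
\renewcommand{\theprior}{\Alph{prior}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cube}{\{-1,1\}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{Characterizing the Low-Energy-Density Condition\\ for MAX-E$k$-LIN2 with Odd $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The short-path quantum algorithm for MAX-E$k$-LIN2 of Dalzell, Pancotti, Campbell and Brand\~ao (STOC 2023), and its dequantization by Le Gall and Tamaki (2026), assume that only an exponentially small fraction of the assignments is near-optimal. We ask which instances satisfy this assumption.

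We show that for fixed odd $k$ it can fail for one reason only: a sub-instance on $o(n)$ variables already achieves almost the optimum. The same holds for mean-zero objectives of any fixed degree whose maximum is at most a constant times the absolute value of their minimum. Without such a restriction the statement is false for $k=2$.

The proof rests on a version of McDiarmid's inequality, for polynomials of fixed degree, that accounts for cancellations between terms. It also shows that a degree-$k$ polynomial bounded by $1$ on the Boolean cube can be approximated within $\varepsilon$, outside a $\delta$ fraction of the inputs, by a decision tree of depth $2^{O(k^2)}\varepsilon^{-2}\log(2/\delta)$. For fixed $k$ this is optimal and improves the recent bound $O(k^6\varepsilon^{-3}\log^2(2/\delta))$. Our dependence on $k$ is worse.
\end{abstract}

\section{Introduction}

\subsection{Background}

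An \emph{objective} is a nonzero real multilinear polynomial $H$ on $\cube^n$ with no constant term. Its minimum $\Hmin$ is negative. The problem MAX-E$k$-LIN2 asks for a minimizer when all monomials have degree exactly $k$. Instances of MAX-$k$-CSP give, after centering, objectives of degree at most $k$.

\paragraph{The low-energy-density condition.}
For $\eta\in[0,1)$, the \emph{threshold set} is
\[
T_\eta=\{x\in\cube^n: H(x)\le(1-\eta)\Hmin\}.
\]
Building on Hastings' short-path algorithm \cite{Has18}, Dalzell, Pancotti, Campbell and Brand\~ao \cite{DPCB23} beat Grover search by an exponential factor on the instances of MAX-E$k$-LIN2 for which
\begin{equation}\label{star}
|T_\eta|\le 2^{(1-\gamma)n}\tag{$\star$}
\end{equation}
holds with constants $\gamma,\eta\in(0,1)$. Le Gall and Tamaki then proved that the same condition helps classical algorithms. Their conditioning-and-search method samples from $T_\eta$ and explores a Hamming ball around each sample. Below, $h$ is the binary entropy.

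\begin{prior}[Theorem 1.1 in \cite{LT26}]\label{th:LT}
Fix $k$ and $\gamma,\eta\in(0,1)$. Instances of MAX-E$k$-LIN2 satisfying \eqref{star} can be solved classically, with high probability, in time $2^{(1-c)n+o(n)}$, where $c=\min\{\gamma,h(\eta/2k)\}$.
\end{prior}

\paragraph{Deriving the condition from the instance.}
Condition \eqref{star} holds for typical instances of the $k$-spin model \cite{DPCB23}. For a given instance with $m$ constraints, in which variable $i$ occurs $d_i$ times, Ref.~\cite{LT26} derives it from McDiarmid's inequality. The resulting exponent is proportional to $\Delta^2/D$, where
\[
\Delta=\frac{|\Hmin|}{m},\qquad D=\frac{n\sum_i d_i^2}{k^2m^2}.
\]
This criterion ignores cancellations between constraints. It gives no constant exponent when $\Delta=o(1)$, a case listed as a barrier in \cite{LT26}, although the $k$-spin model shows that \eqref{star} can hold there.

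\paragraph{Main question.}
There is an obvious way to violate \eqref{star}: put almost all of the weight on $o(n)$ variables. It is natural to ask whether there are others.
\begin{center}
\emph{Which instances violate the low-energy-density condition?}
\end{center}

\subsection{Statement of our results}

Throughout, $C_k=2^{O(k^2)}$ depends only on $k$, and $\|f\|_\infty$ is the maximum of $|f|$ on the cube. Probabilities over $x$ refer to the uniform distribution.

\paragraph{Our first main result: thin threshold sets or small cores.}
For $S\subseteq[n]$, let $H_S$ be the sum of the monomials of $H$ whose variables all lie in $S$. Equivalently, $H_S$ is the average of $H$ over the other variables. For MAX-E$k$-LIN2 it is the sub-instance induced on $S$. We call $S$ an \emph{$\eta$-core} if $\min_x H_S(x)\le(1-\eta)\Hmin$. Define
\[
\sigma_\eta=\text{the least size of an $\eta$-core},\qquad
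\gamma_\eta=1-\frac{\log_2|T_\eta|}{n},\qquad
B=\frac{\|H\|_\infty}{|\Hmin|}.
\]
Thus $\gamma_\eta$ is the best exponent in \eqref{star}. We call $B$ the \emph{imbalance}. For MAX-E$k$-LIN2 with odd $k$ we have $H(-x)=-H(x)$, so $B=1$. For an arbitrary objective, at least one of $H$ and $-H$ has imbalance $1$.

\begin{theorem}\label{th:core}
Let $H$ be an objective of degree at most $k$ and imbalance $B$. For all $\eta\ge0$ and $\varepsilon>0$ with $\eta+\varepsilon<1$,
\[
\gamma_{\eta+\varepsilon}\,n\le\sigma_\eta+\log_2\frac1\varepsilon
\qquad\text{and}\qquad
\sigma_{\eta+\varepsilon}\le\frac{C_kB^2}{\varepsilon^2}\,\gamma_\eta n .
\]
\end{theorem}

The first inequality is elementary, and the second is the main point. Together they show the following for fixed $k$, any family of instances with $B=O(1)$, and large $n$. Condition \eqref{star} holds with some positive constants \emph{if and only if} $\sigma_{\eta'}=\Omega(n)$ for some constant $\eta'>0$. In particular, for odd $k$, Theorem~\ref{th:LT} applies to every such family without small cores, whatever its weights or density. The restriction on $B$ cannot be dropped for $k=2$ (Proposition~\ref{prop:examples}).

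\paragraph{Our second main result: decision trees with exponentially small error.}
Theorem~\ref{th:core} comes from approximating $H$ by a decision tree. The best previous result of this kind that we know of is the following.

\begin{prior}[\cite{ACT26}]\label{th:ACT}
Let $f$ have degree at most $k$ and $\|f\|_\infty\le1$, and let $\varepsilon,\delta\in(0,1)$. Some decision tree of depth $O(k^6\varepsilon^{-3}\log^2(2/\delta))$ approximates $f$ within $\varepsilon$ outside a $\delta$ fraction of the inputs.
\end{prior}

Condition \eqref{star} concerns $\delta=2^{-\Omega(n)}$, where this depth exceeds $n$. Used as a black box, Theorem~\ref{th:ACT} gives only $|T_\eta|\le2^{n-\Omega(\sqrt n)}$ for instances without small cores. We obtain a depth that is linear in $\log(1/\delta)$.

\begin{theorem}\label{th:tree}
Let $f\colon\cube^n\to[-1,1]$ have degree at most $k$, and let $s>0$. There is a deterministic decision tree of depth at most $s$, whose queries are made in at most $k$ rounds, with the following property. If $\tilde f(x)$ is the average of $f$ on the leaf containing $x$, then for every $\varepsilon>0$ and either choice of sign,
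\[
\Pr_x\bigl[\pm(f(x)-\tilde f(x))\ge\varepsilon\bigr]\le\exp\!\left(-\frac{s\varepsilon^2}{C_k}\right).
\]
In particular, depth $C_k\varepsilon^{-2}\ln(2/\delta)$ suffices in Theorem~\ref{th:ACT}.
\end{theorem}

For fixed $k$, the dependence on $\varepsilon$ and $\delta$ is optimal, and for $k\ge3$ it cannot be achieved by nonadaptive queries (Proposition~\ref{prop:examples}). Theorem~\ref{th:ACT} has the better dependence on $k$. By the polynomial method \cite{BBCMW01}, Theorem~\ref{th:tree} applies with $k=2t$ to the acceptance probability of any $t$-query quantum algorithm.

\paragraph{A replacement for McDiarmid's inequality.}
Write $w(S)=\sum_{i\in S}w_i$. We call $w\in\mathbb R_{\ge0}^n$ a \emph{budget} for $H$ if
\[
\|H_S\|_\infty\le w(S)\qquad\text{for every }S\subseteq[n].
\]
If flipping $x_i$ never changes $H$ by more than $2w_i$, then $w$ is a budget. A budget can be much smaller than this, because it compares values of $H$ only with the value at the center of the cube. For fixed degree, that comparison is enough.

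\begin{theorem}\label{th:conc}
If an objective $H$ of degree at most $k$ has a budget $w$, then for every $t>0$ and either choice of sign,
\[
\Pr_x[\pm H(x)\ge t]\le\exp\!\left(-\frac{t^2}{C_k\|w\|_2^2}\right).
\]
\end{theorem}

\paragraph{A consequence for conditioning-and-search.}
Define the \emph{effective irregularity} $D^\ast$ as the minimum of $n\|w\|_2^2/\Hmin^2$ over all budgets $w$.

\begin{corollary}\label{cor:alg}
Fix $k$ and $D_0\ge1$.
\begin{enumerate}
\item Objectives of degree at most $k$ with $D^\ast\le D_0$, given by rational coefficients of polynomial length, can be minimized with high probability in polynomial space and time $2^{(1-c)n+o(n)}$, where $c=1/(16C_kD_0)$.
\item Suppose that an objective of degree at most $k$ is preserved by a group of signed permutations of the variables, and that all orbits of variables have size at least $\ell$. Then $D^\ast\le2^{O(k)}B^2n/\ell$.
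\end{enumerate}
\end{corollary}

For MAX-$k$-CSP in the normalization of \cite{LT26}, $w_i=2^kd_i$ is a budget, so $D^\ast\le4^kk^2D/\Delta^2$. Item~1 therefore recovers the exponent $\Omega_k(\Delta^2/D)$ of \cite{LT26}, with a worse factor depending on $k$. It also covers instances with $\Delta=o(1)$. For example, by Item~2 the instance $\sum_{a,b,c\in\mathbb Z_N}\phi(a+b+c)x_ay_bz_c$ has $D^\ast=O(1)$ for every nonzero real function $\phi$. When $N$ is an odd prime and $\phi$ is the Legendre symbol, it has $\Delta=O(N^{-1/2})$.

\subsection{Overview of our techniques}

\paragraph{Budgets in place of degrees.}
The degrees $d_i$ sum to about $k|\Hmin|/\Delta$. In contrast, every objective has a budget of total size $O_k(\|H\|_\infty)$. When $B=O(1)$, budgets thus behave like the degrees of an instance with constant $\Delta$. After deleting the $s$ variables of largest budget, the remaining budget has Euclidean norm $O_k(\|H\|_\infty/\sqrt s)$. The monomials that meet the deleted variables drop in degree once those variables are queried, so we can recurse. In short,
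\[
\boxed{\text{small total budget}\;+\;\text{Theorem \ref{th:conc}}}
\quad\Longrightarrow\quad
\boxed{\text{thin threshold set or small core.}}
\]

\paragraph{Concentration under a budget.}
It suffices to bound the mean of $H$ under a distribution whose entropy is $p$ below the maximum. We represent such a distribution as a uniform point plus a perturbation of squared length $O(p)$. The terms that are linear in the perturbation are controlled by a variance estimate.

For a term of higher order, we add up $r$ perturbations with random signs. This multiplies the term by about $r$ but the length by only $\sqrt r$. The term is therefore a small fraction of the quantity being bounded, and can be absorbed.

\paragraph{Handling collisions.}
The sum may leave $[-1,1]^n$ at coordinates where two perturbations are both large. Naming an arbitrary set of $p$ coordinates costs about $p\log(n/p)$ bits, which is too much. We attach the perturbations to noisy copies of a common point. Hypercontractivity then shows that the set of collisions has entropy only $O_r(p)$. We can afford to condition on it, and doing so lowers the degree.

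\subsection{Related work and organization}

\paragraph{Other related works.}
Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO07} proved that bounded low-degree polynomials are close in $L^2$ to juntas. Aaronson and Ambainis \cite{AA14} conjectured that decision trees of depth polynomial in the degree suffice, and a proof was recently given by Turturean \cite{Tur26}. Bounds polylogarithmic in $1/\delta$ appear in \cite{BDST26} for quantum algorithms with few rounds, and in \cite{ACT26} in general. We do not use these results. A budget can be viewed as a fractional certificate, in the spirit of Lovett and Zhang \cite{LZ23}, located at the center of the cube.

Harel, Mousset and Samotij \cite{HMS22} explain upper tails of certain polynomials with nonnegative coefficients, in sparse product spaces, by small planted structures. We borrow the word ``core'' from them. Two-sided moment estimates for polynomials of degree two and three in random signs are given in \cite{Lat99,AL12}. Our perturbation comes from Marton's coupling \cite{Mar96}, and the resulting expansion parallels the moment bounds of \cite{Ada05,BBLM05}. The use of noisy copies follows the correlated-pair identity in \cite{LT26}.

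On the algorithmic side, Alman, Li, Pant, Pratt and Williams \cite{ALPPW26} recently solved all unweighted instances of MAX-$k$-CSP in time $2^{(1-\Omega_k(1))n}$, using arithmetic circuits of exponential size. Corollary~\ref{cor:alg} covers a restricted class, but allows arbitrary weights and runs in polynomial space. Swernofsky and Xu \cite{SX26} obtain exponential savings in polynomial space for semi-random instances.

\paragraph{Organization of the paper.}
Section~\ref{sec:budget} constructs budgets. Section~\ref{sec:partite} proves the central estimate, and Section~\ref{sec:main} derives the main results. Section~\ref{sec:details} contains the proofs of two entropy lemmas and the examples. Section~\ref{sec:concl} lists what remains open.

\section{A Budget Framework for Threshold Sets}\label{sec:budget}

\subsection{Notation and standard facts}

We evaluate multilinear polynomials at arbitrary real or complex points. We write $x_S$ for the vector $x$ with its coordinates outside $S$ set to zero, so that $H_S(x)=H(x_S)$. By multilinearity, $|f|\le\|f\|_\infty$ on $[-1,1]^n$. The homogeneous part of $f$ of degree $d$ is $f^{=d}$, and $\partial_if$ is the partial derivative.

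\paragraph{Univariate polynomials.}
Let $P$ have degree at most $k$ and satisfy $|P|\le1$ on $[-1,1]$. Then $|P'|\le k^2$ on $[-1,1]$ by the inequality of A.~A.~Markov, and $|P|\le(1+\sqrt2)^k$ on the complex unit disc by Bernstein's growth bound (see \cite{BE95}). Applying the latter and Cauchy's estimate to $t\mapsto f(tx)$ gives
\begin{equation}\label{eq:hom}
\|f^{=d}\|_\infty\le3^k\|f\|_\infty\qquad\text{if }\deg f\le k.
\end{equation}

\paragraph{Hypercontractivity.}
Let $\mathcal N\phi(y)$ be the mean of $\phi$ at a point obtained from $y$ by flipping each bit independently with probability $1/4$. We use the following two inequalities \cite[Chapter 9]{OD14}:
\begin{equation}\label{eq:hyper}
\|\mathcal N\phi\|_{L^2}\le\|\phi\|_{L^{5/4}},\qquad
\|f\|_{L^2}\le e^{\deg f}\|f\|_{L^1}.
\end{equation}

\paragraph{Entropy and sub-Gaussian variables.}
We write $\Ent$ for Shannon entropy in nats. For a random point $X\in\cube^V$, let $\KL(X)=|V|\ln2-\Ent(X)$ be its divergence from the uniform distribution. The Gibbs variational principle states that
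\begin{equation}\label{eq:gibbs}
\ln\E_x e^{f(x)}=\max_X\bigl(\E f(X)-\KL(X)\bigr).
\end{equation}
For a real random variable $Z$, let $\tau(Z)$ be the least $\tau\ge0$ such that $\E e^{\lambda Z}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. By H\"older's inequality, $\tau$ satisfies the triangle inequality. By Jensen's inequality, it does not increase under conditional expectation. Finally, $\Pr[\pm Z\ge t]\le e^{-t^2/2\tau(Z)^2}$ for $t>0$.

\subsection{Every objective has a small budget}

We read the budget off the gradient at a complex maximizer. The two estimates in the proof are the classical boundary Schwarz lemma and Carath\'eodory's coefficient bound.

\begin{lemma}[Existence of budgets]\label{lem:budget}
Every objective $H$ of degree at most $k$ has a budget $w$ with $\|w\|_1\le L_k\|H\|_\infty$, where $L_k=4k^212^k$.
\end{lemma}

\begin{proof}
First let $H$ be homogeneous of degree $d\ge1$. Let $y$ maximize $|H|$ on the polydisc $\{y\in\mathbb C^n:|y_i|\le1\}$, and write $y=y'+\mathrm iy''$ with real $y',y''$. For $t\in[-1,1]$ the coordinates of $y'+ty''$ are at most $\sqrt2$ in absolute value, so $|H(y'+ty'')|\le2^{d/2}\|H\|_\infty$. Bernstein's bound at $t=\mathrm i$ gives $|H(y)|\le4^d\|H\|_\infty$.

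Put $\alpha_i=\re\bigl(y_i\,\partial_iH(y)/H(y)\bigr)$. Euler's identity gives $\sum_i\alpha_i=d$. Fix $S\subseteq[n]$. For $v$ in the polydisc, define
\[
g_v(\zeta)=\frac{H(\zeta v_S+y_{[n]\setminus S})}{H(y)}.
\]
The function $1-\re g_v$ is harmonic and nonnegative on the closed unit disc. Its value $\beta$ at $0$ does not depend on $v$.

Take $v=y$. Harnack's inequality gives $1-\re g_y(t)\ge\frac{1-t}{1+t}\beta$ for $0\le t<1$. Since $g_y(1)=1$, dividing by $1-t$ and letting $t\to1$ yields
\[
\alpha(S)=\re g_y'(1)\ge\beta/2.
\]
In particular all $\alpha_i$ are nonnegative.

Now take $v=x\in\cube^n$. The coefficient of $\zeta^d$ in $g_x$ is $H_S(x)/H(y)$. The nonnegative function $\varphi\mapsto1-\re g_x(e^{\mathrm i\varphi})$ therefore has mean $\beta$ and $d$-th Fourier coefficient $-H_S(x)/(2H(y))$. Hence
\[
|H_S(x)|\le2\beta|H(y)|\le4|H(y)|\,\alpha(S).
\]
So $4|H(y)|\alpha$ is a budget, of total size at most $4d\,4^d\|H\|_\infty$.

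For general $H$, add the budgets of its nonzero homogeneous parts and use \eqref{eq:hom}.
\end{proof}

\section{Analysis of Partite Polynomials}\label{sec:partite}

Let a set $V$ of variables be partitioned into blocks $V_1,\dots,V_d$. A polynomial $G$ is \emph{$d$-partite} if each of its monomials has exactly one variable from each block. This section proves the following estimate. The additive term $a$ is there to make the induction work.

\begin{proposition}[Central estimate]\label{prop:central}
There are constants $K_d=2^{O(d^2)}$ with the following property. Let $G$ be $d$-partite, let $a>0$ and $w\in\mathbb R_{\ge0}^V$, and assume that
\begin{equation}\label{eq:hyp}
\|G_S\|_\infty\le a+w(S)\qquad\text{for all }S\subseteq V.
\end{equation}
Then every random point $X\in\cube^V$ satisfies
\[
|\E G(X)|\le K_d\,\Phi(\KL(X)),\qquad\text{where }\Phi(p)=a+\|w\|_2\sqrt p .
\]
\end{proposition}

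We argue by induction on $d$. For $d=0$, $G$ is a constant with $|G|\le a$, and $K_0=1$ works. From now on fix $d\ge1$ and $G,a,w$ as above, and assume the proposition for $d-1$. Define
\[
M=\sup_X\frac{|\E G(X)|}{\Phi(\KL(X))}.
\]
Since $a>0$, we have $M<\infty$. We will bound $M$ by $M/2$ plus a constant.

\subsection{A uniform point plus a perturbation}

The next two lemmas pass from entropy to Euclidean length and back. Both are proved in Section~\ref{sec:details}.

\begin{lemma}[Coupling]\label{lem:couple}
For every random $X\in\cube^V$ there are jointly distributed $U\in\cube^V$ and $z\in[-1,1]^V$ such that $U$ is uniform, $\E\|z\|_2^2\le4\,\KL(X)$, and $\E f(X)=\E f(U+z)$ for all multilinear $f$.
\end{lemma}

The \emph{rounding} of a random vector $v$ with entries in $[-1,1]$ is a vector $\hat v$ of signs. Given everything sampled before, these signs are independent with means $v_i$. Rounding preserves the expectation of a multilinear polynomial.

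\begin{lemma}[Rounding]\label{lem:round}
Let $Y$ be a uniform vector of signs, and let $v$ be a random vector with entries in $[-1,1]$, arbitrarily correlated with $Y$. Then $\KL(\hat v,Y)\le\E\|v\|_2^2$.
\end{lemma}

Fix $X$, put $p=\KL(X)$, and take $(U,z)$ from Lemma~\ref{lem:couple}. For $I\subseteq[d]$, let $G[I;v,y]$ be the value of $G$ at the point that agrees with $v$ on the blocks indexed by $I$ and with $y$ on the others. Since $G$ is linear in each block,
\begin{equation}\label{eq:expand}
\E G(X)=\sum_{I\subseteq[d]}E_I,\qquad E_I=\E\,G[I;z,U].
\end{equation}
Here $E_\emptyset=0$, because $U$ is uniform.

\subsection{One perturbed block}

\begin{lemma}\label{lem:one}
If $|I|=1$, then $|E_I|\le4de^d\,\Phi(p)$.
\end{lemma}

\begin{proof}
Put $\Lambda=de^d$. For every $S$, $j$ and $x\in\cube^V$, choosing the signs in block $j$ optimally shows that $\sum_{i\in V_j}|\partial_iG_S(x)|\le\|G_S\|_\infty$. Average over $x$, sum over $j$, and apply \eqref{eq:hyper} and \eqref{eq:hyp}. This gives
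\begin{equation}\label{eq:grad}
\sum_{i\in S}\|\partial_iG_S\|_{L^2}\le\Lambda\,(a+w(S)).
\end{equation}
Start with $S=V$. As long as some $i\in S$ satisfies $\|\partial_iG_S\|_{L^2}\le2\Lambda w_i$, remove it from $S$. For the final set $S$, inequality \eqref{eq:grad} gives $2w(S)\le a+w(S)$. Hence $\|G_S\|_\infty\le2a$.

Removing $i$ deletes monomials whose squared coefficients sum to at most $4\Lambda^2w_i^2$. Thus $R=G-G_S$ satisfies $\|R\|_{L^2}\le2\Lambda\|w\|_2$. Let $I=\{j\}$. We have $R[I;z,U]=\sum_{i\in V_j}z_i\,\partial_iR(U)$ and $\sum_{i\in V_j}\|\partial_iR\|_{L^2}^2=\|R\|_{L^2}^2$. By the Cauchy--Schwarz inequality,
\[
|E_I|\le2a+\sqrt{4p}\cdot2\Lambda\|w\|_2\le4\Lambda\,\Phi(p).\qedhere
\]
\end{proof}

\subsection{Several perturbed blocks}

\begin{lemma}\label{lem:many}
If $|I|\ge2$, then for every integer $r\ge2$,
\[
|E_I|\le2^d\left(\frac{M}{\sqrt r}+6dr^2K_{d-1}\right)\Phi(p).
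\]
\end{lemma}

\begin{proof}
Write $b=|I|$.

\smallskip\noindent\emph{Step 1: correlated copies.}
Draw a uniform $Y\in\cube^V$. Given $Y$, generate $r$ independent pairs $(U^t,z^t)$ as follows. Obtain $U^t$ by flipping each bit of $Y$ with probability $1/4$. Then draw $z^t$ from the conditional law of $z$ given $U=U^t$.

Each pair has the law of $(U,z)$. Given $(U^1,z^1)$, the bits of $Y$ are independent with means $U^1_i/2$. Therefore
\begin{equation}\label{eq:noise}
E_I=2^{d-b}\,\E\,G[I;z^1,Y].
\end{equation}

\smallskip\noindent\emph{Step 2: collisions are rare.}
Define
\[
J=\{i\in V: |z^t_i|>1/r\text{ for at least two values of }t\},\qquad\pi_i=\Pr[i\in J].
\]
Let $\phi_i(u)=\Pr[\,|z_i|>1/r\mid U=u]$ and $\theta_i=\E\phi_i$. Markov's inequality gives $\sum_i\theta_i\le4r^2p$. By conditional independence, \eqref{eq:hyper} and $0\le\phi_i\le1$,
\[
\pi_i\le r^2\|\mathcal N\phi_i\|_{L^2}^2\le r^2\theta_i^{8/5}.
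\]
It follows that
\begin{equation}\label{eq:rare}
\sum_i\pi_i^{5/8}\le r^{5/4}\sum_i\theta_i\le4r^4p.
\end{equation}
Put $\bar z^t=z^t_{V\setminus J}$. By symmetry, $E'=\E\,G[I;\bar z^t,Y]$ does not depend on $t$.

\smallskip\noindent\emph{Step 3: the part without collisions.}
For each $t$, draw signs $(\epsilon^t_j)_{j\in I}$ uniformly subject to $\prod_{j\in I}\epsilon^t_j=1$, independently of everything else. Set
\[
Z_i=\frac12\sum_{t=1}^r\epsilon^t_j\,\bar z^t_i\qquad(j\in I,\ i\in V_j).
\]
At most one of the numbers $|\bar z^t_i|$ exceeds $1/r$, so $|Z_i|\le1$.

For fixed $t$, the product of the signs over a nonempty proper subset of $I$ has mean zero. Hence $\E\prod_{j\in I}\epsilon_j^{t_j}$ equals $1$ if all $t_j$ coincide, and $0$ otherwise. Since $b\ge2$, each single sign also has mean zero. These two facts give
\[
\E\,G[I;Z,Y]=2^{-b}rE',\qquad
\E\|Z\|_2^2\le\frac14\sum_t\E\|z^t\|_2^2\le rp .
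\]
Round $Z$, and keep $Y$ on the blocks outside $I$. By Lemma~\ref{lem:round}, the resulting point has divergence at most $rp$. The definition of $M$ yields
\begin{equation}\label{eq:good}
|E'|\le\frac{2^b}{r}M\,\Phi(rp)\le\frac{2^b}{\sqrt r}M\,\Phi(p).
\end{equation}

\smallskip\noindent\emph{Step 4: the part with collisions.}
Replace $z^1$ by $\bar z^1$ one block at a time. This writes $G[I;z^1,Y]-G[I;\bar z^1,Y]$ as a sum of $b$ values of $G$. In the term belonging to $j\in I$, block $j$ holds $z^1_J$, every other block of $I$ holds $z^1$ or $\bar z^1$, and the remaining blocks hold $Y$.

Fix such a term. Round its coordinates in $V_j\cap J$ and leave zeros on the rest of $V_j$, obtaining $\xi\in\{-1,0,1\}^{V_j}$. Round all coordinates outside $V_j$, obtaining $X'\in\cube^{V\setminus V_j}$. The term has expectation $\E G(\xi,X')$, and $\KL(X')\le4p$ by Lemma~\ref{lem:round}.

Coordinate $\xi_i$ is nonzero with probability $\pi_i$. Thus $\Ent(\xi_i)\le\pi_i\ln(2e/\pi_i)\le3\pi_i^{5/8}$, where we used $u^{3/8}\ln(1/u)\le8/(3e)<1$. By \eqref{eq:rare},
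\[
\Ent(\xi)\le12r^4p,\qquad
\E\,w(\supp\xi)\le\|w\|_2\Bigl(\sum_i\pi_i^2\Bigr)^{1/2}\le2r^2\|w\|_2\sqrt p .
\]
Let $p_\xi$ be the divergence of the conditional law of $X'$ given $\xi$. Conditioning lowers entropy by at most $\Ent(\xi)$ on average, so $\E p_\xi\le4p+12r^4p\le16r^4p$.

For fixed $\xi$, the polynomial $G(\xi,\cdot)$ is $(d-1)$-partite. It satisfies \eqref{eq:hyp} with $a+w(\supp\xi)$ in place of $a$. The induction hypothesis and Jensen's inequality give
\begin{equation}\label{eq:bad}
|\E G(\xi,X')|\le K_{d-1}\,\E\bigl[a+w(\supp\xi)+\|w\|_2\sqrt{p_\xi}\,\bigr]\le6r^2K_{d-1}\,\Phi(p).
\end{equation}
The lemma follows from \eqref{eq:noise}, \eqref{eq:good}, and \eqref{eq:bad} for each of the $b$ terms.
\end{proof}

\subsection{Closing the induction}

\begin{proof}[Proof of Proposition~\ref{prop:central}]
Take $r=4\cdot16^d$, so that $4^d/\sqrt r=1/2$. Insert Lemmas~\ref{lem:one} and~\ref{lem:many} into \eqref{eq:expand}, divide by $\Phi(p)$, and take the supremum over $X$. We obtain
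\[
M\le4d^2e^d+\frac M2+6d\,4^dr^2K_{d-1}.
\]
As $M$ is finite, we may take $K_d=8d^2e^d+12d\,4^dr^2K_{d-1}$. Then $K_d\le2^{O(d)}K_{d-1}$, so $K_d=2^{O(d^2)}$.
\end{proof}

\section{Proof of the Main Results}\label{sec:main}

The proofs below place several lower bounds on $C_k$, each of size $2^{O(k^2)}$. We let $C_k$ be the largest of them.

\subsection{Concentration under a budget}

\begin{proof}[Proof of Theorem~\ref{th:conc}]
Suppose first that $G$ is $d$-partite with budget $w$. Letting $a\to0$ in Proposition~\ref{prop:central} and using \eqref{eq:gibbs}, we get
\[
\ln\E_xe^{\lambda G(x)}\le\sup_{p\ge0}\bigl(|\lambda|K_d\|w\|_2\sqrt p-p\bigr)=\frac{\lambda^2K_d^2\|w\|_2^2}{4}.
\]
Hence $\tau(G)\le K_d\|w\|_2$.

Now consider $H$. Applying \eqref{eq:hom} to each $H_S$ shows that $3^kw$ is a budget for $H^{=d}$. For a coloring $\chi\colon[n]\to[d]$, put
\[
G^\chi(x)=\E_{\epsilon\in\cube^d}\bigl[\epsilon_1\cdots\epsilon_d\;H^{=d}(\epsilon_{\chi(1)}x_1,\dots,\epsilon_{\chi(n)}x_n)\bigr].
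\]
This keeps exactly the monomials with one variable of each color, so $G^\chi$ is $d$-partite. The formula also shows that $3^kw$ is a budget for $G^\chi$. For a uniformly random coloring we have $H^{=d}=(d^d/d!)\,\E_\chi G^\chi$, and $d^d/d!\le e^d$. The triangle inequality gives
\begin{equation}\label{eq:tau}
\tau(H)\le K'_k\|w\|_2,\qquad K'_k=3^k\sum_{d=1}^ke^dK_d=2^{O(k^2)}.
\end{equation}
The theorem follows if $C_k\ge2(K'_k)^2$.
\end{proof}

\subsection{Decision trees}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Put $q=s/k$. We prove the following by induction on $d$, with constants $A_d$. For every $f$ of degree at most $d$, some tree with $d$ rounds of at most $q$ queries each computes a real function $g$ with
\[
\tau(f-g)\le A_d\|f\|_\infty/\sqrt q .
\]
For $d=0$, take $g=f$ and $A_0=0$.

For $d\ge1$, let $P=f^{=d}$. By \eqref{eq:hom} and Lemma~\ref{lem:budget}, $P$ has a budget $w$ with $\|w\|_1\le3^dL_d\|f\|_\infty$; if $P=0$ we take $w=0$. In the first round, query the set $Q=\{i:w_i>\|w\|_1/q\}$, which has at most $q$ elements. Let $S$ be its complement. The polynomial $P_S$ has budget $w_S$, and $\|w_S\|_2\le\|w\|_1/\sqrt q$. By \eqref{eq:tau},
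\[
\tau(P_S)\le3^dL_dK'_d\|f\|_\infty/\sqrt q .
\]

For each answer $u\in\cube^Q$, the polynomial $f_u=f(u,\cdot)-P_S$ in the variables of $S$ has degree at most $d-1$. Also $\|f_u\|_\infty\le(1+3^d)\|f\|_\infty$. Continue with the tree for $f_u$, which computes some $g_u$. The total error is $P_S+(f_u-g_u)$ with $u=x_Q$. The inductive bound on the second summand holds conditionally on each $u$, and therefore also unconditionally. We may thus take
\[
A_d=3^dL_dK'_d+(1+3^d)A_{d-1}=2^{O(d^2)}.
\]

Finally, $g$ is constant on leaves, so $f-\tilde f=(f-g)-\E[f-g\mid\text{leaf}]$. For $\|f\|_\infty\le1$ this gives $\tau(f-\tilde f)\le2A_k\sqrt{k/s}$. The theorem follows if $C_k\ge8kA_k^2$.
\end{proof}

\subsection{Threshold sets and cores}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Fix the variables of a smallest $\eta$-core $S$ so as to minimize $H_S$. On this subcube the nonnegative function $H-\Hmin$ has mean at most $\eta|\Hmin|$. By Markov's inequality, a fraction at least $\varepsilon/(\eta+\varepsilon)\ge\varepsilon$ of the subcube lies in $T_{\eta+\varepsilon}$. Thus $|T_{\eta+\varepsilon}|\ge\varepsilon2^{n-\sigma_\eta}$, which is the first inequality.

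For the second, note that $\sigma_{\eta+\varepsilon}\ge1$, and take any real $s$ with $0<s<\sigma_{\eta+\varepsilon}$. Apply Theorem~\ref{th:tree} to $H/\|H\|_\infty$. The set $S$ queried on the way to a leaf is too small to be an $(\eta+\varepsilon)$-core. The average of $H$ on that leaf is a value of $H_S$, so it exceeds $(1-\eta-\varepsilon)\Hmin$. At every point of $T_\eta$, then, $H$ lies more than $\varepsilon|\Hmin|$ below its leaf average. Consequently
\[
2^{-\gamma_\eta n}\le\exp\!\left(-\frac{s\varepsilon^2}{C_kB^2}\right).
\]
Let $s$ tend to $\sigma_{\eta+\varepsilon}$.
\end{proof}

\subsection{Conditioning-and-search}

The algorithm in the next proof is that of \cite{LT26}. Only the estimates supplied to it change.

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
\emph{Item 1.} Let $w$ attain $D^\ast$. Theorem~\ref{th:conc} with $t=|\Hmin|/4$ gives $|T_{3/4}|\le2^{(1-c)n}$. Moreover,
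\[
\|H\|_\infty\le\|w\|_1\le\sqrt n\,\|w\|_2\le\sqrt{D_0}\,|\Hmin|.
\]
Put $q=1/(8k^2\sqrt{D_0})$. Obtain $X$ from a minimizer $x^\ast$ by flipping each bit with probability $q$. The derivative bound for $t\mapsto H(tx^\ast)$ gives
\[
\E H(X)=H((1-2q)x^\ast)\le\Hmin+2qk^2\|H\|_\infty\le\Hmin+|\Hmin|/4 .
\]
Hence $X\in T_{1/2}$ with probability at least $1/2$. With probability $1-o(1)$ the number of flips is within $n^{2/3}$ of $qn$, and each such outcome has probability $2^{-h(q)n+o(n)}$. So at least $2^{h(q)n-o(n)}$ points of $T_{1/2}$ lie within distance $\rho=qn+n^{2/3}$ of $x^\ast$. A ball of radius $\rho$ has $2^{h(q)n+o(n)}$ points.

Suppose we know some $u\in[\Hmin/2,\Hmin/4]$. Draw $2^{(1-h(q))n+o(n)}$ uniform points, and search the ball of radius $\rho$ around each one that satisfies $H\le u$. With high probability this visits $x^\ast$. Every searched center lies in $T_{3/4}$, so the expected time is at most $2^{(1-h(q))n+o(n)}+2^{(1-c)n+o(n)}$. If $C_k\ge k^2$, then $h(q)\ge2q\ge c$.

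If $\omega$ is the largest absolute coefficient of $H$, then $\omega/\sqrt{D_0}\le|\Hmin|\le(n+1)^k\omega$. Hence one of $O(\log n)$ geometrically spaced guesses for $u$ is valid. Run all of them, stop each run at $n$ times the above bound, and return the best point seen. This uses polynomial space.

\smallskip\noindent\emph{Item 2.} A symmetry of $H$ that maps $S$ to $S'$ gives $\|H_S\|_\infty=\|H_{S'}\|_\infty$. Averaging the budget of Lemma~\ref{lem:budget} over the group therefore produces a budget $w$ that is constant on orbits and has the same total size. Then $w_i\le\|w\|_1/\ell$ for all $i$, so $\|w\|_2^2\le L_k^2\|H\|_\infty^2/\ell$.
\end{proof}

\section{Technical Details}\label{sec:details}

\subsection{The two entropy lemmas}

A sign with mean $\mu$ has divergence between $\mu^2/2$ and $\mu^2$ from a uniform sign. The lower bound is Pinsker's inequality, and the upper bound is the $\chi^2$-divergence.

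\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Order $V$ and put $\mu_i=\E[X_i\mid X_{<i}]$. The chain rule gives $\sum_i\E\mu_i^2\le2\,\KL(X)$. Define
\[
\beta_i=\frac{|\mu_i|}{1+|\mu_i|}\,\mathbf 1[\mu_iX_i>0]\le\frac12,\qquad z_i=2\beta_iX_i .
\]
Given $X$, obtain $U$ by flipping each bit $X_i$ independently with probability $\beta_i$. Given $X$, the coordinates of $U+z$ are then independent with means $X_i$. This proves $\E f(U+z)=\E f(X)$.

If $\mu_i\ne0$, the event $\mu_iX_i>0$ has probability $(1+|\mu_i|)/2$ given $X_{<i}$. Hence
\[
\E[z_i\mid X_{<i}]=\mu_i,\qquad\E[z_i^2\mid X_{<i}]=\frac{2\mu_i^2}{1+|\mu_i|}.
\]
The second identity gives $\E\|z\|_2^2\le4\,\KL(X)$. The vector $U_{<i}$ is generated from $X_{<i}$ and independent coins, so the first identity gives $\E[U_i\mid X_{<i},U_{<i}]=\mu_i-\mu_i=0$. Thus $U$ is uniform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
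We have $\Ent(\hat v,Y)\ge\Ent(Y)+\Ent(\hat v\mid Y,v)\ge\Ent(Y)+\sum_i(\ln2-\E v_i^2)$, and $Y$ has full entropy.
\end{proof}

\subsection{Limits of the main results}

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}
\item There are instances of MAX-E$2$-LIN2 with $\sigma_\eta\ge(1-\eta)n$ and $\gamma_\eta n=O_\eta(1)$ for every $\eta\in(0,1)$.
\item Let $\varepsilon\le1/4$, and let $\delta$ be below an absolute constant. Some linear $f$ with $\|f\|_\infty\le1$ needs depth $\Omega(\varepsilon^{-2}\log(1/\delta))$ to be approximated within $\varepsilon$ outside a $\delta$ fraction of the inputs.
\item For every power of two $N$ there is a cubic $f$ with $\|f\|_\infty\le1$ such that every function of fewer than $N^2/2$ variables differs from $f$ by more than $1/2$ with probability at least $2^{-3N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item 1.} For even $n$, take $H=(\sum_ix_i)^2-n$. Then $\Hmin=-n$ and $H_S\ge-|S|$. The set $T_\eta=\{x:|\sum_ix_i|\le\sqrt{\eta n}\}$ has density $\Omega_\eta(1)$ by the central limit theorem.

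\smallskip\noindent\emph{Item 2.} Let $f$ be the average of $2s$ variables. In a tree of depth at most $s$, every leaf has between $s$ and $2s$ free variables. By symmetry and the standard lower bound on binomial tails, their sum differs from any given number by more than $2s\varepsilon$ with probability at least $c_1e^{-c_2s\varepsilon^2}$, for absolute constants $c_1,c_2>0$. This exceeds $\delta$ for $s=\lceil c_3\varepsilon^{-2}\ln(1/\delta)\rceil$, when the constant $c_3$ and $\delta$ are small enough.

\smallskip\noindent\emph{Item 3.} Let $u_1,\dots,u_N$ be the rows of a Hadamard matrix, and put
\[
f(x,y,z)=\frac1{N^3}\sum_{g=1}^N\langle u_g,x\rangle\langle u_g,y\rangle\sum_{j=1}^Nz_{g,j}.
\]
Since $\sum_g\langle u_g,x\rangle^2=N^2$, we have $\|f\|_\infty\le1$. A function of fewer than $N^2/2$ variables ignores, for some $g$, more than $N/2$ of the variables $z_{g,j}$. When $x=y=u_g$, the value of $f$ is $\frac1N\sum_jz_{g,j}$. Setting the ignored variables of this group all to $1$ or all to $-1$ then gives two values that differ by more than $1$. At one of them the error exceeds $1/2$. This has probability at least $2^{-2N}\cdot2^{-N}$.
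\end{proof}

\section{Concluding Remarks}\label{sec:concl}

\paragraph{Unbalanced instances.}
We have not characterized \eqref{star} when $B$ is unbounded, which can happen for even $k$. The first example in Proposition~\ref{prop:examples} shows a second way for the condition to fail there: the objective can be nearly minimized by making a few squares small. We do not know whether small cores and short sums of squares account for all failures.

\paragraph{Dependence on the degree.}
The induction in Section~\ref{sec:partite} loses a factor $2^{O(d)}$ at degree $d$. It remains open whether depth $\mathrm{poly}(k)\,\varepsilon^{-2}\log(2/\delta)$ is possible. Such a bound would combine the strengths of Theorems~\ref{th:ACT} and~\ref{th:tree}.

\paragraph{Finding cores.}
Our budgets are obtained from a global maximizer, so the proofs give no efficient way to find a core or to test \eqref{star}. The algorithm of Corollary~\ref{cor:alg} is unaffected, since it needs only an upper bound on $D^\ast$.

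\end{document}
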